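# The Optimal Training Time of Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long federated training must take on an arbitrary hierarchy of devices and servers. Suppose that link $e$ has latency $\tau_e$, needs time $t_e$ to carry one bit per model parameter, and serves a fraction $p_e$ of the $N$ devices. The local losses are smooth and arbitrarily heterogeneous, and their average is strongly convex with condition number $\kappa$. For large models and $\kappa$ above a polynomial in $N$, we prove that the optimal training time is
$$\Big[\Big(\sum_e p_e\tau_e^2\Big)^{1/2}+\Big(\sum_e p_e^2t_e^4\Big)^{1/4}\Big]\sqrt\kappa ,$$
up to logarithms, a factor $N^{o(1)}$, and a power of the depth. The lower bound holds for all randomized protocols, with any quantizer, aggregation schedule, and amount of local training. The upper bound comes from a new algorithm that compresses both directions of every link, and it can be polynomially faster than accelerated gradient descent. We also show that a virtual hierarchy is nearly optimal on every bandwidth-limited mesh of devices, and we derive the best allocation of bandwidth in closed form.

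## I. Introduction

Hierarchical federated learning (FL) places edge servers between the devices and the cloud. Its designer must decide what each level aggregates, how often, and at what precision. Azimi-Abarghouyi and Fodor [1] propose one such design, QHetFed, and tune it under a deadline. They observe that no general result says which learning structure should be used.

This leads to a question about the network itself: *given the links, what is the least time in which any method can train a model on heterogeneous data?* We answer it for smooth strongly convex learning.

### A. State of the Art

Analyses of quantized hierarchical FL [1]–[3] bound the error of particular algorithms. They do not exclude faster ones, and the bound in [1] has an error floor that grows with heterogeneity.

The lower bounds for unrestricted protocols in [4], [5] do not grow with $\kappa$, and [5] leaves that dependence open. The bounds of order $\sqrt\kappa$ in [6]–[8] restrict the operations of the algorithm, and [6] asks for multi-round bounds without this restriction.

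When both link directions are costly, the accelerated compressed methods [9], [10] send order $d\sqrt\kappa$ bits per link in the worst case, as uncompressed acceleration does. Here $d$ is the model size. For nonconvex objectives, downlink compression helps under additional structure [11], [12] and has provable limits otherwise [13]. Network-dependent optimal times are known for nonconvex stochastic optimization within restricted algorithm classes [14]. We know of no such characterization for strongly convex learning.

We use several existing ideas. Fourth roots of the number of components occur for sums of nonconvex functions [15] and for uplink compression under similarity [16]. Downlink compression is interpreted as smoothing in [17], [18], and we transmit Gaussian samples with the likelihood encoder [19]. Our recursion builds on accelerated proximal methods [20], recursive preconditioning [21], and sliding [22]. The lower bound tracks overlaps with hidden directions, as [23] does for matrix–vector queries, and adapts the heat-flow proof of entropy subadditivity [24].

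### B. Contributions

*Learning Approach:* We propose ScaleFed, which runs nested iterations at many time scales. Fast iterations omit distant devices and send few coordinates over slow links. Slower iterations correct the resulting errors.

*Matching Lower Bound:* We prove that no protocol is substantially faster, on any hierarchy. The proof limits how quickly information can advance along a chain of vectors that the devices determine jointly.

*System Optimization:* We extend the characterization to mesh networks and find the best division of a bandwidth budget.

*Insights:* After each link is weighted by $\sqrt{p_e}$, latencies combine in the $\ell_2$ norm and transmission times combine in the $\ell_4$ norm.

## II. Proposed Hierarchical Scheme

The network is a tree of depth $h$. Its root is the cloud and its $N\ge2$ leaves are the devices. Let $p_e$ be the fraction of devices below link $e$. We assume $p_e\le1/2$, which can always be arranged by letting a centroid server act as the cloud.

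In each direction, link $e$ carries a steady stream of $d/t_e$ bits per unit time. Each bit arrives $\tau_e>0$ after it is sent. A *protocol* chooses each bit as any measurable function of the sender's data, the bits it has received, and shared randomness. Local computation is free. Define
$$\Gamma_{\rm lat}=\Big(\sum_e p_e\tau_e^2\Big)^{1/2},\qquad \Gamma_{\rm bw}=\Big(\sum_e p_e^2t_e^4\Big)^{1/4},\qquad \Gamma=\Gamma_{\rm lat}+\Gamma_{\rm bw}.$$
Let $\chi=\max\{1,\max_e(t_e+\tau_e)/\Gamma\}$. Since $p_e\ge1/N$, we have $\chi\le\sqrt N$.

Device $n$ holds a loss $F_n:\mathbb R^d\to\mathbb R$, and $F=\frac1N\sum_nF_n$.

**Assumption 1 (Smoothness):** Each $\nabla F_n$ is $L$-Lipschitz. As in [1], the local losses need not be convex.

**Assumption 2 (Strong Convexity):** $F$ is $\mu$-strongly convex, with minimizer $w^*$ and minimum $F^*$. We write $\kappa=L/\mu$.

**Assumption 3 (Range):** $\|w^*\|\le D$ and $\|\nabla F_n(0)\|\le G$, where $G\ge LD$.

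A protocol *solves the task* if, on every such instance, with probability at least $2/3$ the cloud outputs $\hat w$ with
$$F(\hat w)-F^*\le\epsilon\mu D^2,\qquad 0<\epsilon<1.$$
Put $\Lambda=\ln\frac{4hN\kappa G}{\epsilon LD}$. The notation $O^*$ hides a factor $h\,\Lambda^{O(1)}\exp\big(O(\sqrt{\ln N\ln\ln 8N})\big)$.

### A. Learning Algorithm

The algorithm works in phases. Each phase has a radius $r$ and minimizes the smoothed loss
$$f(w)=\mathbb E\,F\big(w+r\xi/\sqrt d\big),\qquad \xi\sim\mathcal N(0,I).$$
This function is $L$-smooth and $\mu$-strongly convex, and $0\le f-F\le Lr^2/2$.

The cloud uses two network operations. In $\mathrm{Grad}(w)$, it broadcasts a finely rounded copy of $w$, called the *center*. The devices round their smoothed gradients at the center, and the servers add them. This takes $O(\Lambda)$ bits per coordinate and time $O(h\Lambda\chi\Gamma)$.

The second operation estimates a gradient difference, and it is faster when less accuracy is requested.

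**Lemma 1.** *Let $1\le L/\delta\le N^{O(1)}$ and $\zeta_0>0$, and let $d\ge(N\Lambda)^c$ for a large enough constant $c$. Suppose the cloud holds points $y,u$ within distance $\rho$ of the current center. There is an operation $\mathrm{Diff}(y,u,\delta)$ that estimates $\nabla f(u)-\nabla f(y)$ with error at most $\delta\max\{\|u-y\|,\zeta_0\}$ in time*
$$O\Big(h\Lambda^2\,\Gamma\sqrt{L/\delta}\,\Big[1+\chi(L/\delta)^{3/2}\rho^2/r^2\Big]\Big).\tag{1}$$
*It fails with probability at most $e^{-c'\Lambda}$, for any prescribed constant $c'$. For quadratic losses the bracket can be replaced by $1$.*

*Proof:* See Appendix A. ∎

Set $b=\max\{16,\exp\sqrt{\ln N\ln\ln8N}\}$ and $\lambda_j=12bL\,(2/b^2)^j$. Let $J$ be the first index with $\lambda_J\le L/\chi^2$, and let $B=\sqrt{2(1+\lambda_J/\mu)}$.

An *accelerated step with parameter $a$* acts on a pair $(x,z)$. It forms $u=(ax+z)/(a+1)$, obtains an approximate proximal point $x'$ of $u$, and updates
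$$\tilde g=\tfrac12(u-x'),\qquad x\leftarrow u-\tilde g,\qquad z\leftarrow z+(u-z)/a-a\tilde g.\tag{2}$$

**Algorithm 1: ScaleFed**

*Procedure* $\mathrm{Solve}_j(y,g)$:

1. If $j=0$, return $y-g/\lambda_0$.
2. Otherwise start at $x=z=y$ and take $\lceil16b\ln b\rceil$ accelerated steps with parameter $b$, using
$$x'=\mathrm{Solve}_{j-1}\big(u,\ g+\lambda_j(u-y)+\mathrm{Diff}(y,u,b^{-6}\lambda_{j-1})\big).$$
3. Return $x$.

*Main loop:* Start with $w=0$ and $\mathcal E=LD^2/2$. While $\mathcal E>\epsilon\mu D^2$, run the following phase. Then output $w$.

1. Set $r=\sqrt{\mathcal E/(4L)}$, $\zeta=r/(3B^2)$, and $\zeta_j=b^{-5(J-j)}\zeta$.
2. Start at $x=z=w$ and take $\Theta(B\Lambda)$ accelerated steps with parameter $B$. To obtain $x'$, start at $x'=u$ and repeat $\Theta(\Lambda)$ times
$$x'\leftarrow\mathrm{Solve}_J\big(x',\ \mathrm{Grad}(x')+\lambda_J(x'-u)\big),$$
where Grad has error at most $\lambda_J\zeta/4$ and its center is within $\zeta$ of $x'$.
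3. Set $w\leftarrow x$ and $\mathcal E\leftarrow\mathcal E/2$.

### B. Convergence Analysis

**Theorem 1.** *There is an absolute constant $c$ such that, on every hierarchy and for $d\ge(N\Lambda)^c$, ScaleFed solves the task in time*
$$O^*\big(\Gamma(\sqrt\kappa+\chi^7)\big).$$
*For quadratic losses the time is $O^*(\Gamma(\sqrt\kappa+\chi))$.*

*Proof:* See Appendix B. ∎

*Remark 1:* There is no error floor, and the size $G$ of the local gradients enters only logarithmically. The additive term $\chi^7$ depends only on the network. We have not optimized its exponent.

*Remark 2:* Synchronous accelerated gradient descent waits for the slowest link in every iteration, so it takes time of order at least $\max_e(t_e+\tau_e)\sqrt\kappa$. Up to the hidden factors, ScaleFed improves this leading term by $\chi$, which can be of order $\sqrt N$.

## III. Comparison with All Other Schemes

The next bound applies to QHetFed, to Hier-Local-QSGD [2], and to every other protocol.

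**Theorem 2.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Fix any hierarchy, any $\kappa\ge12N$, and any $\epsilon\le\epsilon_0$. For all sufficiently large $d$, every protocol that solves the task needs time at least*
$$\frac{c}{\sqrt{h\ln(2hN)}}\ \Gamma\sqrt\kappa\,\ln\frac1\epsilon ,$$
*even for quadratic losses. If every local loss must also be convex, the bound holds with $\Gamma_{\rm bw}$ replaced by $\max_e\sqrt{p_e}\,t_e$.*

*Proof:* See Appendix C. ∎

Theorems 1 and 2 together give the main result.

**Corollary 1.** *For $\epsilon\le\epsilon_0$ and large $d$, the optimal training time of every hierarchy is $\Gamma\sqrt\kappa$, up to a factor $h^{O(1)}\Lambda^{O(1)}N^{o(1)}$. This holds for quadratic losses when $\kappa\ge12N$, and for general losses when $\kappa\ge12N+\chi^{14}$.*

*Remark 3:* Consider the architecture of [1], with $C$ sets of sizes $N_l$, device–edge links DE, and edge–cloud links EC. Then
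$$\Gamma\asymp\tau_{\rm DE}+\tau_{\rm EC}+\frac{t_{\rm DE}}{N^{1/4}}+t_{\rm EC}\Big(\sum_{l}\frac{N_l^2}{N^2}\Big)^{1/4}.$$
The last term is smallest for equal sets, where it is $t_{\rm EC}/C^{1/4}$. Thus compression reduces the transmission cost of a tier by the fourth root of its number of links, and essentially no further. On worst-case data, additional edge or local iterations cannot remove the cloud latency.

## IV. System Optimization

We first ask whether a non-hierarchical protocol can do better when more links are available. A *mesh* is a connected graph on the $N$ devices, with links modeled as above. A designated device must produce the output.

**Theorem 3.** *The link rates of any mesh determine a hierarchy $\mathcal T$ of depth $O(\log N)$ with the following property. Suppose all mesh latencies are at most $\Gamma_{\rm bw}(\mathcal T)/N$, $\kappa\ge12N^7$, $\epsilon\le\epsilon_0$, and $d$ is large. Then the optimal training time on the mesh is $\Gamma_{\rm bw}(\mathcal T)\sqrt\kappa$ up to a factor $\Lambda^{O(1)}N^{o(1)}$, and it is attained by simulating ScaleFed on $\mathcal T$. For quadratic losses, $\kappa\ge12N$ suffices.*

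*Proof:* See Appendix D. ∎

Next suppose that a unit of rate $1/t_e$ on link $e$ costs $\gamma_e$, and that the total budget is $W$.

**Corollary 2.** *The minimum of $\Gamma_{\rm bw}$ subject to $\sum_e\gamma_e/t_e\le W$ is $W^{-1}\big(\sum_e\gamma_e^{4/5}p_e^{2/5}\big)^{5/4}$. It is attained at $1/t_e\propto(p_e^2/\gamma_e)^{1/5}$.*

*Proof:* By Hölder's inequality, $\sum_e(\gamma_e/t_e)^{4/5}(p_e^2t_e^4)^{1/5}\le(W\Gamma_{\rm bw})^{4/5}$, with equality at the stated rates. ∎

With equal prices, a link's bandwidth should therefore grow as the $2/5$ power of the number of devices it serves.

## V. Conclusions

One explicit network parameter governs the optimal time of strongly convex federated learning on every hierarchy and every bandwidth-limited mesh.

The characterization has limits. It leaves a subpolynomial gap and assumes that $\kappa$ is large relative to $N$. The lower-bound proof can require $d$ exponential in $\sqrt\kappa\ln(1/\epsilon)$, and we make no claim that ScaleFed is computationally efficient. For individually convex losses, the latency term is settled, but the bandwidth term is only located between the $\ell_\infty$ and $\ell_4$ norms of $(\sqrt{p_e}\,t_e)_e$.

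## Appendix A: Proof of Lemma 1

Put $v=u-y$, $\bar v=\max\{\|v\|,\zeta_0\}$, $\varepsilon=\delta/(100L)$, and $\theta=\Gamma/\sqrt\varepsilon$. We describe one trial and then repeat it.

*1) Linearization.* Let $K=\lceil\varepsilon^{-2}\rceil$. The cloud draws independent uniform $s_1,\dots,s_K\in[0,1]$ and broadcasts samples $Y_i\sim\mathcal N(y+s_iv,\,r^2I/d)$. Device $n$ forms $H_n=\frac1K\sum_i\nabla^2F_n(Y_i)$. These Hessians exist almost surely, and $\|H_n\|\le L$. The vector $\frac1N\sum_nH_nv$ has mean
$$\int_0^1\nabla^2f(y+sv)v\,ds=\nabla f(u)-\nabla f(y),$$
and its root-mean-square (rms) error is at most $\varepsilon L\bar v$. For quadratic losses this step needs no communication.

To send one sample, use $m$ shared independent Gaussian vectors with mean at the center and covariance $r^2I/d$. Let $\ell_i$ be the likelihood ratio of the target law at the $i$th vector. Send index $i$ with probability $\ell_i/\sum_k\ell_k$.

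Replacing the denominator by $m$ defines a joint probability law of the codebook and index under which the selected vector has exactly the target law. The total variation error is thus at most
$$\mathbb E\Big|\frac1m\sum_k\ell_k-1\Big|\le\big(e^{d\rho^2/r^2}/m\big)^{1/2}.$$
Hence $O(K(d\rho^2/r^2+\log K))$ bits deliver all samples with total variation error at most $0.01$.

*2) Distant devices.* Do not contact any device below a link with $\tau_e>\theta$, and set its $H_n$ to zero. The fraction omitted is at most $\sum_ep_e\tau_e^2/\theta^2\le\varepsilon$. This adds error at most $\varepsilon L\bar v$.

*3) Nested masks.* Let $e^+$ be the link above $e$, with a dummy link $o$ above the cloud. Set $\pi_o=1$ and $\pi_e=\min\{\pi_{e^+},\theta/t_e\}$, so that $\pi_e\ge1/\chi$. The mask of $o$ contains every coordinate. The mask of $e$ keeps each coordinate of the mask of $e^+$ independently with probability $\pi_e/\pi_{e^+}$.

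Let $W_e$ be the diagonal indicator matrix of this mask, divided by $\pi_e$. Draw an independent family $W'_e$ for the uplink. Indexing each leaf link by its device, we use the estimate
$$\hat g=\frac1N\sum_nW_n'H_nW_nv.$$

Put $\Delta_o=I$ and $\Delta_e=W_e-W_{e^+}$. Then $\mathbb E\Delta_e^2=\omega_eI$, where $\omega_o=1$ and $\omega_e=\pi_e^{-1}-\pi_{e^+}^{-1}$. For distinct links, every entry of one increment is orthogonal in $L^2$ to every entry of the other. Define $\Delta'_e$ likewise. Telescoping gives
$$\hat g=\sum_{e,e'}\Delta'_{e'}H_{e,e'}\Delta_ev,$$
where $H_{e,e'}$ is the sum of $H_n/N$ over the devices below both links.

The terms of this sum are mutually orthogonal in $L^2$, and the $(o,o)$ term is the mean. A term vanishes unless its links lie on a common path from the root. In that case, $\|H_{e,e'}\|$ is at most $L$ times the device fraction of the lower link. Grouping terms by their lower link gives
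$$\mathbb E\|\hat g-\mathbb E\hat g\|^2\le L^2\|v\|^2\sum_{e\ne o}p_e^2\big(\pi_e^{-2}-\pi_{e^+}^{-2}\big).$$
A summand is nonzero only if $\pi_e=\theta/t_e<1$, and it is then at most $p_e^2(t_e/\theta)^4$. The rms error is therefore at most $L\bar v\,\Gamma_{\rm bw}^2/\theta^2\le\varepsilon L\bar v$.

*4) Bits.* The cloud rounds $v/\bar v$ toward zero on a grid of spacing $\varepsilon/\sqrt d$, obtaining $\tilde v$. Each link forwards the coordinates in its downlink mask. Device $n$ rounds $W_n'H_nW_n\tilde v/N$ toward zero with spacing $\varepsilon L/(N\sqrt d)$. Because the masks are nested, servers can add these vectors exactly within their own uplink masks. The cloud multiplies the total by $\bar v$. The two roundings add error at most $2\varepsilon L\bar v$.

By Chernoff's bound, with probability at least $0.99$ every mask has between $\pi_ed/2$ and $2\pi_ed$ coordinates. All transmitted integer vectors have norm at most $N^{O(1)}\sqrt d$. For $A\ge1$, the number of vectors in $\mathbb Z^s$ of norm at most $A\sqrt s$ is $(O(A))^s$. So link $e$ sends $O(\pi_ed\Lambda)$ bits, which takes time $O(\theta\Lambda)$.

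Every link used has latency at most $\theta$. Since $t_e\le\chi\Gamma$, the samples of step 1 take time $O(\theta+\theta\chi\varepsilon^{-3/2}\rho^2/r^2)$ per link. Message headers are negligible for the assumed $d$. Forwarding through $h$ levels gives (1), with one factor $\Lambda$ to spare.

*5) Repetition.* With exact samples, the total rms error is at most $5\varepsilon L\bar v=\delta\bar v/20$. Allowing for the two exceptional events above, a trial has error at most $\delta\bar v/8$ with probability at least $3/4$. Among $O(\Lambda)$ independent trials, a majority are this accurate except with probability $e^{-c'\Lambda}$. Return any trial that is within $\delta\bar v/2$ of a majority of the trials. Such a trial exists, and its error is below $\delta\bar v$. ∎

## Appendix B: Proof of Theorem 1

There are $e^{O(\Lambda)}$ calls to Diff. By a union bound, all succeed with probability at least $2/3$, and we work on this event. The first lemma is Nesterov's potential argument with an error term.

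**Lemma 2.** *Let $\psi$ be $\frac12$-smooth and $a^{-2}$-strongly convex, with minimizer $x^\circ$. Put*
$$V=\psi(x)-\psi(x^\circ)+\frac{\|z-x^\circ\|^2}{2a^2}.$$
*Then $x,z,u$ are within $a\sqrt{2V}$ of $x^\circ$, and $\|\nabla\psi(u)\|\le3\sqrt V$. After step (2), the new value $V_+$ satisfies*
$$\sqrt{V_+}\le\Big[(1-1/a)V-\tfrac14\|\nabla\psi(u)\|^2\Big]^{1/2}+\|\tilde g-\nabla\psi(u)\|.\tag{3}$$

*Proof:* Strong convexity gives the distance bounds. Smoothness gives $\|\nabla\psi(x)\|\le\sqrt V$, so $\|\nabla\psi(u)\|\le\sqrt V+\frac12\|u-x\|\le3\sqrt V$.

Translate so that $x^\circ=0$ and $\psi(0)=0$. Put $\alpha=1/a$ and $g=\nabla\psi(u)$. If $\tilde g=g$, then
$$\begin{aligned}
\psi(x_+)&\le\psi(u)-\tfrac34\|g\|^2,\\
\psi(u)&\le(1-\alpha)\big[\psi(x)+\langle g,u-x\rangle\big]+\alpha\big[\langle g,u\rangle-\tfrac{\alpha^2}2\|u\|^2\big],\\
\tfrac{\alpha^2}2\|z_+\|^2&\le\tfrac{\alpha^2}2\big[(1-\alpha)\|z\|^2+\alpha\|u\|^2\big]-\alpha\langle g,(1-\alpha)z+\alpha u\rangle+\tfrac12\|g\|^2.
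\end{aligned}$$
Add these inequalities. The inner products cancel because $u-x+\alpha(u-z)=0$, which proves (3) in this case.

An error of norm $s$ in $\tilde g$ moves $x_+$ by $s$ and $z_+$ by $as$. Since $\sqrt\psi$ is $\frac12$-Lipschitz, it changes $\sqrt{V_+}$ by at most $s$. ∎

Let $P_j(y,g)$ be the solution $x$ of
$$\nabla f(x)-\nabla f(y)+g+\lambda_j(x-y)=0.$$
By convexity of $f$, it is $(1/\lambda_j)$-Lipschitz in $g$.

**Lemma 3.** *Let $R=\max\{\|P_j(y,g)-y\|,\zeta_j\}$. Then $\mathrm{Solve}_j(y,g)$ returns a point within $R/(12b)$ of $P_j(y,g)$. All points passed to Diff during the call are within $b7^jR$ of $y$.*

*Proof:* For $j=0$ the error is at most $LR/\lambda_0=R/(12b)$. For $j\ge1$, put $\lambda'=\lambda_{j-1}-\lambda_j$ and
$$\Phi(x)=f(x)+\langle g-\nabla f(y),x\rangle+\tfrac{\lambda_j}2\|x-y\|^2,\qquad \psi(u)=\frac1{2\lambda'}\min_x\Big\{\Phi(x)+\tfrac{\lambda'}2\|x-u\|^2\Big\}.$$
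This scaled Moreau envelope is $\frac12$-smooth and $b^{-2}$-strongly convex, and its minimizer is $P_j(y,g)$. Its gradient is $\frac12(u-x^\sharp)$, where $x^\sharp=P_{j-1}(u,\nabla\Phi(u))$.

Initially $V\le R^2$. While this holds, $\|u-y\|\le2bR$. The second argument of the recursive call therefore differs from $\nabla\Phi(u)$ by at most $2b^{-5}\lambda_{j-1}R$. So the target of that call is within $2b^{-5}R$ of $x^\sharp$, and its radius satisfies
$$R'\le6\sqrt V+2b^{-5}R\le7R.$$
By induction, $\|\tilde g-\nabla\psi(u)\|\le\sqrt V/(4b)+2b^{-5}R$. Then (3) gives
$$\sqrt{V_+}\le\big(1-\tfrac1{4b}\big)\sqrt V+2b^{-5}R.$$
Thus $V\le R^2$ persists, and at termination $\sqrt V\le9b^{-4}R$. The output error is at most $13b^{-3}R\le R/(12b)$. The points passed to Diff are within $2bR(1+7+\dots+7^{j-1})\le b7^jR$ of $y$. ∎

*Cost of the recursion.* One call to $\mathrm{Solve}_J$ makes $\lceil16b\ln b\rceil^{J-j+1}$ calls to Diff at level $j$. For these calls,
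$$\sqrt{L/\delta}\le b^4\chi\,(\sqrt2/b)^{J-j+1},\qquad \rho\le2b7^JR.$$
Since $J=O(1+\ln N/\ln b)$, factors of the form $b^{O(1)}(O(\ln b))^J$ are absorbed by $O^*$. Summing (1) shows that the call, together with the preceding Grad, takes time
$$O^*\big(\Gamma\chi\,[1+\chi^4R^2/r^2]\big).\tag{4}$$

*Correctness of a phase.* Suppose $F(w)-F^*\le\mathcal E$, as is true initially. Apply Lemma 2 with $a=B$ to
$$\psi(u)=\frac1{2\lambda_J}\min_x\Big\{f(x)+\tfrac{\lambda_J}2\|x-u\|^2\Big\}.$$
Since $0\le f-F\le\mathcal E/8$, the initial potential is at most $\bar V=2\mathcal E/\lambda_J$. Also $\zeta\le\sqrt{\bar V}/(2B)$.

By Lemma 3, each inner repetition changes the distance $s$ from $x'$ to the exact proximal point into at most $(s+\zeta)/(12b)+\zeta/4$. Initially $s=2\|\nabla\psi(u)\|$. Hence $\Theta(\Lambda)$ repetitions achieve $s\le\zeta$, and every call has $R\le2\|\nabla\psi(u)\|+2\zeta$.

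By (3), $V\le\bar V$ throughout, and $\sqrt V\le3B\zeta$ after $\Theta(B\Lambda)$ steps. At that point
$$f(x)-\min f\le LB^2V\le Lr^2=\mathcal E/4,$$
so $F(x)-F^*\le\mathcal E/2$. These bounds also keep all points within $e^{O(\Lambda)}D$ of the origin, which justifies the bit count of Grad.

*Cost of a phase.* Squaring (3) gives
$$V_+\le V-\tfrac14\|\nabla\psi(u)\|^2+3\zeta\sqrt{\bar V}.$$
Summing over the phase yields $\sum\|\nabla\psi(u)\|^2=O(\Lambda\bar V)$. The sum of $R^2/r^2$ over all calls to $\mathrm{Solve}_J$ is therefore $O(\Lambda^2L/\lambda_J)=O(\Lambda^2b^2\chi^2)$.

By (4), the phase takes time $O^*(\Gamma\chi(B+\chi^6))$, and the term $\chi^6$ is absent for quadratic losses. Finally, $\chi B=O(\chi+\sqrt\kappa)$ and there are $O(\Lambda)$ phases. ∎

## Appendix C: Proof of Theorem 2

We first prove a bound for parties that communicate on a public board. We then locate such parties in the hierarchy.

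### 1) The hard instance

Take $M\ge2$ disjoint groups of $pN\ge1$ devices each. All other devices have zero loss. Write $\mathbb R^d=E_0\oplus E_1$ with two coordinate spaces of equal dimension. For independent Haar orthogonal matrices $U_1,\dots,U_M$, put
$$R_m=\begin{pmatrix}0&U_m^\top\\U_m&0\end{pmatrix},\qquad S=\frac1{\sqrt{M-1}}\sum_mR_m.$$
Then $R_m^2=I$. For odd $d$, append a zero row and column, which play no further role.

We use two published facts. The norm of a fixed polynomial in independent Haar orthogonal matrices and their transposes converges almost surely to its norm in free Haar unitaries [25]. The sum of $M\ge2$ free Haar unitaries has norm $2\sqrt{M-1}$ [26]. Hence $\|S\|\to2$ as $d\to\infty$.

Set $\eta=pL\sqrt{M-1}/3$ and $a=2+2\mu/\eta$. Since $\kappa\ge12N$, we have $a\le5/2$. Write $a=q+1/q$ with $q\in[1/2,1)$, and note that $\ln(1/q)\le\sqrt{2\mu/\eta}$. Fix a unit vector $v_0\in E_0$. Each device in group $m$ receives
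$$F_n(w)=\frac L6\,w^\top\Big(\frac{a\sqrt{M-1}}MI-R_m\Big)w-\gamma\langle v_0,w\rangle.$$
These losses are $L$-smooth, and they are convex if $M=2$. The Hessian of $F$ is $\eta(aI-S)$, so $F$ is $\mu$-strongly convex with probability tending to one. Choose the deterministic scalar $\gamma$ so that
$$w^*=\tfrac D2\sqrt{1-q^2}\;y,\qquad y=\Big(\frac1q-\frac q{M-1}\Big)(aI-S)^{-1}v_0.$$
Finally, let
$$k=\Big\lfloor\tfrac14\sqrt{\eta/(2\mu)}\,\ln\tfrac1\epsilon\Big\rfloor=\Theta\Big((Mp^2)^{1/4}\sqrt\kappa\,\ln\tfrac1\epsilon\Big).\tag{5}$$
We choose $\epsilon_0<2^{-10}$ small enough that $k\ge10$.

**Lemma 4.** *Suppose party $m$ holds $R_m$. In each of $T$ rounds, all parties simultaneously write strings of a fixed length at most $\beta d$ on a public board. The output is computed from the board and $R_M$. Keep all parameters fixed as $d\to\infty$. If $T<k-1$ or $\beta T\le k/1000$, then with probability at least $0.9-o(1)$ the instance satisfies Assumptions 1–3 and $F(\hat w)-F^*>\epsilon\mu D^2$.*

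We prove this in the next three steps. The estimates are uniform over protocols, so we may fix the shared randomness. Let $\Pi_s$ be the board after $s$ rounds.

### 2) A chain of hidden vectors

Put $u_{0,m}=v_0$. For $j\ge1$ define
$$g_{j,m}=R_mu_{j-1,m},\qquad \bar u_{j,m}=\frac1{\sqrt{M-1}}\sum_{m'\ne m}g_{j,m'}.$$
Let $u_{j,m}$ be the projection of $\bar u_{j,m}$ onto the orthogonal complement of
$$\mathcal K_{j,m}=\operatorname{span}\{u_{i,m},g_{i+1,m}:0\le i<j\}.$$
Let $\mathcal G_j$ be the $\sigma$-field generated by all $g_{i,m}$ with $i\le j$. Subscripts of $E$ are read modulo 2.

The space $\mathcal K_{j,m}$ is invariant under $R_m$ and is spanned by vectors lying in $E_0$ or $E_1$. Given $\mathcal G_j$, the matrices $R_m$ are independent. By Haar invariance, each acts as a uniformly random isometry from $E_j\cap\mathcal K_{j,m}^\perp$ to $E_{j+1}\cap\mathcal K_{j,m}^\perp$. Independence survives further conditioning on $\Pi_s$, because the inputs that produce a given board form a product set.

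In particular, given $\mathcal G_{j-1}$, the vectors $g_{j,m}$ are independent and uniform on centered spheres of radii $\|u_{j-1,m}\|$, in spaces of dimension $d/2-O(j)$. Induction on $j$ gives three consequences:

- $\mathbb E\|u_{j,m}\|^2\le1$.
- Any fixed number of the vectors $v_0,g_{j,m}$ are asymptotically orthonormal, in probability.
- $\|u_{j,m}-\bar u_{j,m}\|\to0$ in probability.

### 3) How quickly the board learns the chain

Define
$$\sigma_j(s)=\max_m\mathbb E\,\big\|\mathbb E[g_{j,m}g_{j,m}^\top\mid\mathcal G_{j-1},\Pi_s]\big\|_{\rm op}.$$
We claim that
$$\mathbb E\,\big\|\mathbb E[\bar u_{j,m}\bar u_{j,m}^\top\mid\mathcal G_{j-1},\Pi_s]\big\|_{\rm op}\le2\sigma_j(s).\tag{6}$$
By conditional independence, the conditional covariance of $\bar u_{j,m}$ is the average of those of the $g_{j,m'}$. It contributes at most $\sigma_j(s)$. The conditional means $\bar g_{m'}$ satisfy $\mathbb E\|\bar g_{m'}\|^2\le\sigma_j(s)$. For distinct indices they also satisfy
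$$\mathbb E\langle\bar g_{m'},\bar g_{m''}\rangle=\mathbb E\langle g_{j,m'},g_{j,m''}\rangle=0.$$
So the conditional mean of $\bar u_{j,m}$ contributes at most $\sigma_j(s)$ too. This proves (6).

*An information matrix.* Let $\nu$ be the law of a square random matrix $X$, with bounded density $\phi$ relative to the standard Gaussian law. Let $\phi_t$ be the Ornstein–Uhlenbeck evolution of $\phi$, and define
$$Q(\nu)=\int_0^\infty\mathbb E_{\rm Gauss}\Big[\frac{(\nabla\phi_t)^\top\nabla\phi_t}{\phi_t}\Big]dt.$$
Write $\mathrm{KL}$ for relative entropy with respect to the standard Gaussian. Then:

(i) $\operatorname{tr}Q(\nu)=\mathrm{KL}(X)$.

(ii) $\mathrm{KL}(Xu)\le u^\top Q(\nu)u$ for every unit vector $u$.

(iii) $u^\top Q(\nu)u$ is convex in $\nu$.

Property (i) is de Bruijn's identity. For (ii), the evolved density of $Xu$ is the Gaussian conditional expectation of $\phi_t$ given $Xu$. Its gradient is the conditional expectation of $(\nabla\phi_t)u$. Apply Jensen's inequality to the convex function $(x,v)\mapsto\|v\|^2/x$, and then de Bruijn's identity to $Xu$. The same convexity gives (iii).

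*One step of the chain.* Fix $j\ge1$ and $m$. Put $\mathcal H=\sigma(\mathcal G_{j-1},g_{j,m})$ and $u=u_{j,m}$. The space $\mathcal K_{j,m}$ is $\mathcal H$-measurable. In $\mathcal H$-measurable orthonormal bases, $g_{j+1,m}=Ou$, where $O$ is Haar of some order $n\ge d/3$. Given $(\mathcal H,\Pi_s)$, the vector $u$ depends only on the other parties, so it is independent of $O$.

Let $Z$ be an auxiliary independent standard Gaussian matrix of order $n$. Put $Y=(Z^\top Z)^{1/2}$ and $X=OY$. By the polar decomposition, $X$ is standard Gaussian given $\mathcal H$. Moreover $\mathbb EY=c_nI$ with $c_n^2\ge n/3$. This follows from Hölder's inequality, $\mathbb E\operatorname{tr}Y^2=n^2$, and $\mathbb E\operatorname{tr}Y^4\le3n^3$.

Let $\nu_s$ be the law of $X$ given $(\mathcal H,\Pi_s)$, and let $Q_s=Q(\nu_s)$. This law is a Gaussian conditioned on an event of positive probability. It is unchanged by further conditioning on $\mathcal G_j$.

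For any real random variable $\xi$, the entropy inequality gives $\mathbb E\xi^2/4\le\mathrm{KL}(\xi)+\ln\sqrt2$. Combine this with (ii), and use Jensen's inequality to average over $Y$. For every unit vector $v$ we obtain
$$\mathbb E[\langle v,Ou\rangle^2\mid\mathcal G_j,\Pi_s]\le c_n^{-2}\,\mathbb E[\langle v,Xu\rangle^2\mid\mathcal G_j,\Pi_s]\le\frac9d\big(2\|u\|^2+4u^\top Q_su\big).\tag{7}$$

We have $Q_0=0$. Given $(\mathcal H,\Pi_i)$, the matrix $Q_{i+1}$ depends only on the next message of party $m$, so it is independent of $u$. By (iii), the conditional mean of $Q_{i+1}-Q_i$ is positive semidefinite. By (i), its trace is the conditional mutual information between $X$ and that message, which is at most $\beta d$.

The conditional second moment of $u$ is a compression of the matrix in (6), because $\bar u_{j,m}$ is independent of $g_{j,m}$ given $(\mathcal G_{j-1},\Pi_i)$. Therefore
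$$\mathbb E\,u^\top(Q_{i+1}-Q_i)u\le2\beta d\,\sigma_j(i).$$
Summing over $i$ and substituting into (7) gives
$$\sigma_{j+1}(s)\le\frac{18}d+72\beta\sum_{i=0}^{s-1}\sigma_j(i).$$
Since $\sigma_1\le1$, induction yields
$$\sigma_j(T)\le(72\beta)^{j-1}\binom T{j-1}+\frac{18}d(1+72\beta)^T.$$
Using $\binom Ti\le(eT/i)^i$, either hypothesis of Lemma 4 now implies
$$\sigma_j(T)\le4^{-(j-1)}+o(1)\qquad\text{for every fixed }j\ge k.\tag{8}$$

### 4) The minimizer depends on the far end of the chain

For $j\ge1$, put $v_j=(M-1)^{-1/2}\sum_mg_{j,m}$. For every $m$, we have $v_j=\bar u_{j,m}+(M-1)^{-1/2}g_{j,m}$ and $R_mg_{j,m}=u_{j-1,m}$. Consequently, up to errors that vanish in probability,
$$Sv_0=v_1,\qquad Sv_1=v_2+\tfrac M{M-1}v_0,\qquad Sv_j=v_{j+1}+v_{j-1}\quad(j\ge2).$$
Apply $aI-S$ to $\sum_{j=0}^Kq^jv_j$ and use $a=q+1/q$. Since $\|(aI-S)^{-1}\|\le\eta/\mu$ with probability tending to one,
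$$\Big\|y-\sum_{j=0}^Kq^jv_j\Big\|\le O(q^K\eta/\mu)+o(1).$$

Let $z=\sum_{j=k}^Kq^j\bar u_{j,M}$. As $d\to\infty$ and then $K\to\infty$, both $\|z\|^2$ and $\langle y,z\rangle$ tend to $q^{2k}/(1-q^2)$. The limit of $\|y\|^2$ is at most $2/(1-q^2)$. Fix $K$ large enough that, with probability $1-o(1)$,
$$\|w^*\|\le D,\qquad \|z\|\ge q^k,\qquad \langle w^*,z\rangle\ge0.4\,Dq^k\|z\|.$$
Since $Mp\gamma v_0=\nabla^2F\,w^*$ and $\|\nabla^2F\|\le MpL$, we also have $|\gamma|\le LD$. Thus Assumption 3 holds.

Project $\hat w$ onto the ball of radius $D$, which does not increase its distance to $w^*$. Given $(\mathcal G_{j-1},\Pi_T)$, the projected output is independent of $\bar u_{j,M}$. By (6) and (8),
$$\mathbb E|\langle\hat w,z\rangle|\le D\sum_{j=k}^Kq^j\sqrt{2\sigma_j(T)}\le2^{3-k}Dq^k+o(1).$$
As $k\ge10$, Markov's inequality gives $|\langle\hat w,z\rangle|\le0.1Dq^k$ with probability at least $0.9-o(1)$. To handle the normalization by $\|z\|$, we use the slack in this estimate more precisely in the next paragraph.

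Under either hypothesis of Lemma 4, the first term of (8) is in fact at most $4^{-(j-1)}(7/8)^{j-1}$. Indeed, it is zero if $T<k-1$, and otherwise $72e\beta T/(j-1)\le0.196\,k/(k-1)\le7/32$. Put $\varrho=\sqrt{7/32}<0.468$. Then
$$\mathbb E|\langle\hat w,z\rangle|\le\frac{\sqrt2\,\varrho^{k-1}}{1-\varrho}Dq^k+o(1)\le6\,(0.936)^kDq^{2k}+o(1),$$
where we used $q\ge1/2$. Decrease the absolute constant $\epsilon_0$ so that $k\ge100$, which makes $6(0.936)^k\le0.01$. Markov's inequality then gives
$$|\langle\hat w,z\rangle|\le0.1Dq^{2k}\le0.1Dq^k\|z\|$$
with probability at least $0.9-o(1)$. On this event $\|\hat w-w^*\|\ge Dq^k/4$. By (5), the optimality gap of the original output is at least
$$\mu D^2q^{2k}/32\ge\mu D^2\sqrt\epsilon/32>\epsilon\mu D^2.$$
This proves Lemma 4.

### 5) Locating the parties

Let $\ell=\ln(2hN)$. Links at the same depth have disjoint subtrees, so $\sum_ep_e^2\le\sum_ep_e\le h$.

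*Bandwidth.* Links with $t_e^4<\Gamma_{\rm bw}^4/(2h)$ contribute at most half of $\Gamma_{\rm bw}^4$, and every link has $t_e^4\le N^2\Gamma_{\rm bw}^4$. Classify the remaining links by depth and by the dyadic ranges of $Np_e$ and $t_e$. There are $O(h\ell^2)$ classes. One class therefore consists of $M'$ links at a common depth, with $p_e\ge p$, $t_e\ge t$, $pN$ an integer, and
$$M'p^2t^4=\Omega\big(\Gamma_{\rm bw}^4/(h\ell^2)\big).$$

If $M'\ge2$, the parties are the subtrees below these links. All outside nodes have known inputs and can be simulated from the board. If $M'=1$, the two parties are the two sides of the link, and party 2 contains the cloud. Since $p_e\le1/2$, both sides have at least $pN$ devices.

Divide time into slots of length $s\le\min_e\tau_e$. In each round, each party writes the bits that leave it during the corresponding slot. These bits depend only on its input and on earlier rounds. For large $d$ this is a board protocol with $\beta=2s/t$. Taking $s$ small, Lemma 4 shows that the running time is $\Omega(tk)$. By (5), this is
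$$\Omega\big(\Gamma_{\rm bw}\,h^{-1/4}\ell^{-1/2}\sqrt\kappa\,\ln(1/\epsilon)\big).$$
The two-party case applies to any single link and uses convex losses. It gives $\Omega(\sqrt{p_e}\,t_e\sqrt\kappa\ln(1/\epsilon))$.

*Latency.* The same classification, by depth and latency only, gives links at a common depth with latency at least $\tau$ and total device fraction $P$, where
$$P\tau^2=\Omega\big(\Gamma_{\rm lat}^2/(h\ell)\big).$$
Some subcollection has total fraction $p\in[P/4,1/2]$. If $P\le1/2$, take all the links. Otherwise take one link with fraction at least $1/4$ if there is one, and if not, add links until the total first reaches $1/4$.

Party 1 consists of these subtrees, and party 2 is the rest of the network. Slots of length $\tau$ give a board protocol with a finite $\beta$ independent of $d$. By Lemma 4, it needs at least $k-1$ rounds. The time is thus
$$\Omega\big(\Gamma_{\rm lat}(h\ell)^{-1/2}\sqrt\kappa\,\ln(1/\epsilon)\big),$$
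again with convex losses. The larger of the two bounds proves Theorem 2. ∎

## Appendix D: Proof of Theorem 3

We use Räcke's theorem [27] in the following form. Every connected capacitated graph on $N$ nodes has a tree of depth $O(\log N)$ whose leaves are the graph nodes, and in which each link has the capacity of the graph cut it induces. There is also a random map from tree nodes to graph nodes, fixing the leaves, and from tree links to connecting paths. Under this map, the expected total capacity of the tree links routed through any graph edge is at most $(\log 2N)^{O(1)}$ times the capacity of that edge.

Let $\mathcal T$ be this tree, rooted at a centroid.

*Lower bound.* The devices on one side of a link of $\mathcal T$ can send bits to the rest of the mesh at a total rate equal to the capacity of that link. The bandwidth argument of Appendix C therefore applies unchanged. If the output device belongs to a party, label that party $M$.

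*Upper bound.* By Carathéodory's theorem, at most $N^2$ maps are needed. Discard those with probability below $1/(2N^2)$ and renormalize, which at most doubles the loads. Call the resulting probabilities $\alpha_i$.

Split the coordinates into blocks of fractions $\alpha_i$. Give block $i$ a copy of $\mathcal T$, embedded by map $i$, with rates multiplied by $\alpha_i/(\log2N)^{O(1)}$. All copies fit in the mesh simultaneously, and every virtual link has latency $O(\Gamma_{\rm bw}(\mathcal T))$.

Servers in ScaleFed only select and add coordinates, so each copy can process its own block. Encoding blocks separately adds $O(\log N)$ bits per transmitted coordinate. The cloud's vectors are stored blockwise at the hosts of the root, and its operations are carried out as follows.

- Linear combinations and rounding act on each block separately.
- The Gaussian samples in Lemma 1 factor over blocks. Each host encodes its own block, and the total length grows by only $N^{O(1)}$ bits. A host is a leaf of every copy, so it can broadcast its indices through all copies together.
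- The norm and pairwise distances in Lemma 1 are needed only to accuracy $\bar v/100$ and $\delta\bar v/100$, respectively. This takes $O(\Lambda)$ bits per host and per quantity, which is negligible for large $d$.

The mesh thus simulates ScaleFed with a polylogarithmic slowdown. Run it to accuracy $\epsilon/2$, and let the hosts send their finely rounded blocks to the output device. Theorem 1 and $\chi\le\sqrt N$ give the stated time. ∎
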